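# Localizable Objects Are Nearly Semi-Algebraic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which objects can be located in a scene from random samples? Semi-algebraic objects can, because their images form a class of small Vapnik-Chervonenkis dimension. We prove converses to this fact, for arbitrary measurable objects in $\mathbb R^n$, $n\ge2$, with null sets disregarded.

Suppose that the rigid images of an object have VC-dimension at most $d$, where $d\ge3$. Then, inside the unit ball, the object is $\epsilon$-close to a polynomial set of degree $(1/\epsilon)^{O(d)}$, and the order of this exponent is optimal. Its boundary has Hausdorff dimension at most $n-(n-1)/(d+1)$, and is a Lipschitz hypersurface on a dense open subset. The part of the boundary where the object and its complement both have positive lower density has dimension at most $n-1$. The approximation theorem and the first dimension bound fail if only translations are allowed.

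Under the uniform distribution, it follows that *identification* from any library of objects in the unit ball is at most exponentially harder than their *localization* under rigid motions, up to a constant loss in accuracy and a factor polynomial in $1/\epsilon$.

**Keywords:** learning theory, Vapnik-Chervonenkis dimension, localization, identification, semi-algebraic sets, Hausdorff dimension

## 1. Introduction

In the task of *localization*, a learner knows the shape of an object and uses labeled random points to find its position. In the task of *identification*, the learner knows only a library to which the shape belongs. Ben-David and Lindenbaum (1998) compared these tasks for semi-algebraic objects. They showed that the images of an object defined by $k$ polynomials of degree $m$ have VC-dimension $O(\log km)$, whereas the VC-dimension of the library grows polynomially in $k$ and $m$. They restricted the shapes because the translates of a general set may have infinite VC-dimension, and they conjectured that the logarithmic relation to the complexity of the object is the true one for more general classes of images.

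This leaves open how much is lost by the restriction. Could there be intricate objects, far from every simple semi-algebraic set, that are nevertheless easy to localize? We show that, once the object is allowed to rotate, there are none. The results concern measurable objects in $\mathbb R^n$, $n\ge2$, and are of two kinds.

The first kind concerns algebraic complexity. For *each* object in the unit ball, the $\epsilon$-entropy of its rigid images is comparable to the logarithm of the degree needed to approximate it, up to an additive $O(\log(1/\epsilon))$ and constant factors in the accuracy (Theorem 3). This is an object-by-object form of the conjectured logarithmic law, with entropy in place of VC-dimension. It implies that VC-dimension $d$ forces degree $(1/\epsilon)^{O(d)}$, and a random construction shows that $(1/\epsilon)^{\Omega(d)}$ may be needed (Theorem 4).

The second kind concerns the boundary, which approximation in measure does not control. Even under translations alone, finite VC-dimension makes the boundary Lipschitz on a dense open subset (Theorem 5). Under rigid motions, VC-dimension at most $d$, with $d\ge3$, forces the whole boundary to have codimension at least $(n-1)/(d+1)$ (Theorem 6). Its two-sided part has dimension exactly $n-1$, unless the object or its complement is null (Theorem 7).

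The closest earlier result is due to Simon (2017). He proved that a closed subset of a second countable locally compact group has a null boundary if its translates have finite VC-dimension. For translations of $\mathbb R^n$ we show that his conclusion cannot be improved to a bound on the dimension (Claim 7), so Theorem 6 needs a different mechanism. In finite groups, Alon, Fox and Zhao (2019), Sisask (2021), and Conant, Pillay and Terry (2022) approximate sets of bounded VC-dimension by unions of cosets or of Bohr sets. The Euclidean analogues of these sets may oscillate arbitrarily fast, and so give no bound on the degree. Model theory provides generic smoothness theorems under hypotheses on all the sets definable from the object (Hieronymi & Walsberg, 2021), whereas we use a single class of images. Iosevich, Magyar, McDonald and McDonald (2025) relate Hausdorff dimension to the VC-dimension of a different class, the spheres centered on a fractal set.

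Section 2 contains the definitions and the results that we quote. Section 3 treats the degree of a localizable object, and Section 4 its boundary. Section 5 returns to the comparison between localization and identification.

## 2. Objects, images and covering numbers

Fix $n\ge2$. We write $|A|$ for Lebesgue measure and $B$ for the open unit ball. Logarithms are to base 2. The letters $c,C$ denote positive constants that depend only on $n$, unless we say otherwise.

**Definition 1.**

- An *object* is a Lebesgue measurable set $V\subseteq\mathbb R^n$.
- $\mathcal T$ is the group of translations. $\mathcal E$ is the group of rigid motions $g=(\theta,t)$, where $gx=\theta x+t$ and $\theta\in SO(n)$. Its Haar measure is $dg=d\theta\,dt$, with $d\theta$ a probability measure. We put $\mathcal E_1=\{(\theta,t):|t|\le1\}$.
- The *class of images* of $V$ under a group $T$ is $C_T(V)=\{gV:g\in T\}$. We write $d(V)=VCdim(C_{\mathcal E}(V))$.

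The number $d(V)$ is unchanged if $V$ is moved or rescaled. It is at most the VC-dimension of the similar images, or of the affine images, of $V$. Upper bounds proved in terms of $d(V)$ therefore apply to those groups too.

For learning under the uniform distribution, the scene is the ball $2B$, and the distance between two sets is $|A\,\Delta\,A'|$.

**Definition 2.** Let $\mathcal C$ be a class of measurable subsets of $2B$.

- $\mathcal N(\epsilon,\mathcal C)$ is the least number of measurable sets such that every member of $\mathcal C$ is within distance $\epsilon$ of one of them.
- $\mathcal M(\epsilon,\mathcal C)$ is the largest number of members at mutual distances greater than $\epsilon$. Thus $\mathcal N\le\mathcal M$.
- $l_{\mathcal C}(\epsilon)$ is the least number of labeled uniform examples from which some learner finds, with probability at least $1/2$, a set within distance $\epsilon$ of any target in $\mathcal C$.
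- For an object $W\subseteq B$, put $I(W)=\{gW:g\in\mathcal E_1\}$. For a library $\mathcal L$ of such objects, put $I(\mathcal L)=\bigcup_{W\in\mathcal L}I(W)$.

Localization is the task of learning $I(W)$, and identification is the task of learning $I(\mathcal L)$.

**Theorem 1 (Haussler, 1995).** *In any probability space, a class of measurable sets of VC-dimension $d$ has at most $e(d+1)(2e/\epsilon)^d$ members at mutual distances greater than $\epsilon$, for $0<\epsilon\le1$.*

**Theorem 2 (Benedek & Itai, 1991).** *For $0<\epsilon\le1/2$,*
$$\log\mathcal M(2\epsilon,\mathcal C)-1\ \le\ l_{\mathcal C}(\epsilon)\ \le\ \frac C\epsilon\log\frac{\mathcal N(\epsilon/5,\mathcal C)}{\epsilon}.$$

Let $\mathcal P_m$ be the class of sets $2B\cap\{P>0\}$, where $P$ is a real polynomial of degree at most $m$. Its VC-dimension is at most $\binom{n+m}{n}$ (Ben-David & Lindenbaum, 1998, Claim 1). By Theorem 1, for $m\ge1$ and $\epsilon\le1/2$,
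$$\log\mathcal M(\epsilon,\mathcal P_m)\le Cm^n\log(1/\epsilon).\tag{1}$$

We also use Frostman's lemma (Mattila, 1995, Theorem 8.8): a closed set of Hausdorff dimension greater than $\alpha>0$ carries a compactly supported probability measure $\mu$ with $\mu(B(x,r))\le C_\mu r^\alpha$ for all $x$ and $r$.

### 2.1. Averaging over rotations

Rotations enter through a classical trace estimate (Agmon & Hörmander, 1976). Let $\Sigma_f(R)$ be the mean of $|\hat f|^2$ over the sphere $|\xi|=R$, and write $gh=h\circ g^{-1}$. Plancherel's theorem in the variable $t$ gives
$$\int_{\mathcal E}|\langle f,gh\rangle|^2\,dg=\int\Sigma_f(|\xi|)\,|\hat h(\xi)|^2\,d\xi.\tag{2}$$

**Lemma 1.** *If $f\in L^2$ vanishes outside $\rho B$, then $\Sigma_f(R)\le C_\rho R^{1-n}\|f\|_2^2$.*

**Proof:** Take a smooth compactly supported $\chi$ equal to 1 on $\rho B$. Then $\hat f=\hat f*\hat\chi$, so $|\hat f|^2\le\|\hat\chi\|_1\,(|\hat f|^2*|\hat\chi|)$ by Cauchy-Schwarz. A sphere has area at most $C$ inside any unit cube, and $\hat\chi$ decays rapidly. Hence every translate of $|\hat\chi|$ has mean at most $C_\rho R^{1-n}$ over the sphere of radius $R$. □

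## 3. The degree of a localizable object

**Definition 3.** For an object $W\subseteq B$, $\deg_\epsilon(W)$ is the least $m\ge1$ for which some polynomial $P$ of degree at most $m$ satisfies $|W\,\Delta\,(3B\cap\{P>0\})|\le\epsilon$.

### 3.1. The entropy of the images is the logarithm of the degree

The main idea is that no fixed set can correlate with many rigid images of a high-frequency function. Rotations here play the part of quasirandomness in finite groups (Gowers, 2008).

**Theorem 3.** *For every object $W\subseteq B$ and $0<\epsilon\le1/2$,*
$$c\,\epsilon\,\big(\deg_{64\epsilon}W\big)^{n-1}\ \le\ \mathcal N(\epsilon,I(W))\ \le\ \Big(\frac{C\deg_{\epsilon/2}W}{\epsilon}\Big)^{n(n+1)/2}.$$

**Proof:** Put $N=\mathcal N(\epsilon,I(W))$, which is finite because $\mathcal E_1$ is compact. For $R\ge1$ write $1_W=f_0+f_1$, where $f_0$ contains the frequencies $|\xi|\le R$ and $f_1$ the others. Let $a=\|f_1\|_2^2=\langle1_W,f_1\rangle$.

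Some member $Z$ of a minimal cover is within distance $\epsilon$ of $gW$ for a set of $g$ of measure at least $|B|/N$. We may take $Z\subseteq2B$. If $a>4\epsilon$, each such $g$ satisfies
$$\langle1_Z,gf_1\rangle\ge a-\sqrt{\epsilon a}\ge a/2 .$$
By (2) and Lemma 1, $|B|a^2/(4N)\le CR^{1-n}a$, so $a\le CNR^{1-n}$. Consequently, the choice $R=C'(N/\epsilon)^{1/(n-1)}$, with $C'$ large enough, guarantees that $a\le4\epsilon$.

In the formula $f_0(x)=\int_{|\xi|\le R}\widehat{1_W}(\xi)e^{2\pi ix\cdot\xi}d\xi$, replace the exponential by its Taylor polynomial of degree $m$, and let $P$ be the real part of the result. On $3B$,
$$|f_0-P|\le CR^n\frac{(6\pi R)^{m+1}}{(m+1)!}\le\frac14$$
for some $m\le CR$. At every point of $3B$ where $W$ and $\{P>1/2\}$ disagree, we then have $|f_1|\ge1/4$. These points have measure at most $16a\le64\epsilon$, which proves the left inequality.

For the right inequality, let $A=3B\cap\{P>0\}$ be an approximation of degree $m=\deg_{\epsilon/2}W$. Every $g\in\mathcal E_1$ is a product, in a fixed order, of $n$ coordinate translations and $n(n-1)/2$ rotations of coordinate planes, with bounded parameters. A rigid image of $A$ meets every line and every circle in $O(m)$ arcs. By Fubini's theorem, changing one parameter by $\delta$ therefore moves $gA$ a distance of at most $Cm\delta$. A parameter grid of mesh $c\epsilon/m$ gives the required cover. □

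### 3.2. From VC-dimension to degree

**Theorem 4.**

1. *If $d(V)\le d$ and $0<\epsilon\le1/2$, then $\deg_\epsilon(V\cap B)\le(C/\epsilon)^{(d+n+1)/(n-1)}$.*
2. *There are $d_0$ and $\epsilon_0>0$, depending only on $n$, such that for all $d\ge d_0$ and $0<\epsilon\le\epsilon_0$ some $W\subseteq B$ has $d(W)\le d$ and $\deg_\epsilon(W)\ge\epsilon^{-cd}$.*

By rescaling, the first part applies in every ball, however small.

**Proof (of part 1):** We have $g(V\cap B)=gV\cap gB$. By Theorem 1, the sets $gV\cap2B$ have an $\epsilon/2$-cover of size $(C/\epsilon)^d$. The balls $gB$, $g\in\mathcal E_1$, have one of size $(C/\epsilon)^n$. Hence $\mathcal N(\epsilon,I(V\cap B))\le(C/\epsilon)^{d+n}$. Now apply Theorem 3 with $\epsilon/64$ in place of $\epsilon$. □

**Corollary 1.** *For every finite $d$, the family $\{1_V:d(V)\le d\}$ is precompact in $L^1_{\rm loc}(\mathbb R^n)$.*

Indeed, part 1 and (1) show that this family is totally bounded on every ball.

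### 3.3. Lower-bounding the degree

Part 2 rests on the construction of a large library whose members are all easy to localize.

**Lemma 2.** *For $d\ge d_0$ and $\epsilon\le\epsilon_0$ there are at least $2^{\epsilon^{-cd}}$ objects $W\subseteq B$ with $d(W)\le d$, at mutual distances at least $4\epsilon$.*

**Proof:** Fix a cube $Q_0\subseteq B$. Put $\delta=32\epsilon/|Q_0|$, which is as small as we wish by the choice of $\epsilon_0$. For an integer $k\ge1$, let $L=\lceil\delta^{-k}\rceil$. Divide $Q_0$ into $L^n$ half-open cubic cells, of side $r$, and mark each cell independently with probability $\delta$.

Consider arrays $(g_jx_i)_{i,j\le N}$ with $x_i\in B$, $g_j\in\mathcal E$ and $|g_j(0)|\le2$. Call an array *heavy* if its entries meet at least $N^2/4$ distinct marked cells. Rounding the $x_i$ and $g_j$ to $r$-nets moves each entry by at most $Cr$. There are at most $(CL)^{CN}$ rounded arrays. For each of them, at most $C^{N^2}$ sets of cells can arise as the cells met by a subset of the original entries. The probability that a heavy array exists is thus at most
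$$(CL)^{CN}\,(C\delta^{1/4})^{N^2}.$$
This is less than $1/4$ for $N=C_1k$, where $C_1$ is a large integer constant. By Chebyshev's inequality we may therefore fix a marking with no heavy array and with $M\ge\delta L^n/2$ marked cells.

**Claim 1.** *Every union $W$ of marked cells has $d(W)\le Ck$.*

**Proof (of the claim):** Whether $gx$ lies in a given cell is decided by $2n$ linear inequalities in the $n^2+n$ entries of $g$. Counting the faces of a hyperplane arrangement, we see that the images of a union of at most $b$ cells have at most $(Cbq)^{n^2+n}$ traces on $q$ points.

Let $X$ be shattered by $C_{\mathcal E}(W)$. Some image of $W$ contains $X$, so we may assume that $X\subseteq B$. Any rigid image of a ball of radius $\sqrt n\,r$ lies in a block of at most $C$ cells of the infinite grid. Up to translation, $W$ meets such blocks in at most $2^C$ ways. So if such a ball contains $q$ points of $X$, then $2^q\le2^C(Cq)^{n^2+n}$, and $q$ is at most a constant $C_0$.

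Suppose that $X$ has at least $C_0N$ points. Then it contains points $x_1,\dots,x_N$ at mutual distances greater than $\sqrt n\,r$, and no motion sends two of them to the same cell. We choose $g_1,\dots,g_N$ in turn.

At step $j$, let $W'$ be the union of the cells of $W$ met by the earlier entries. There are at most $N^2$ such cells, so there are at most $(CN^3)^{n^2+n}$ sets of the form $\{i:gx_i\in W'\}$. A Hamming ball of radius $N/4$ has at most $2^{0.82N}$ elements. Since $C_1$ is large, some $A\subseteq\{1,\dots,N\}$ is at Hamming distance at least $N/4$ from all these sets.

Choose $g_j$ with $\{i:g_jx_i\in W\}=A$. Then at least $N/4$ of the points $g_jx_i$ lie in new marked cells, and in particular $|g_j(0)|\le2$. After $N$ steps we have a heavy array, a contradiction. □

Take $k=\lfloor d/C\rfloor$, with $C$ as in the claim. Greedy selection gives $2^{M/6}$ sets of marked cells at mutual Hamming distances at least $M/4$. Their unions are at mutual distances at least $\delta|Q_0|/8=4\epsilon$. Finally, $M/6\ge\delta^{1-nk}/12\ge\epsilon^{-cd}$. □

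**Proof (of Theorem 4, part 2):** If all the objects of Lemma 2 have $\deg_\epsilon\le m$, their approximations in $\mathcal P_m$ are at mutual distances at least $2\epsilon$. By (1), $\epsilon^{-cd}\le Cm^n\log(1/\epsilon)$. This gives the assertion, with a smaller $c$. □

## 4. The boundary of a localizable object

A set that is well approximated in measure may still have a large boundary. For instance, it may have tiny components that accumulate on a fractal. To control the boundary we shall look for shattered sets directly.

**Definition 4.** Write $V^1=V$ and $V^0=\mathbb R^n\setminus V$.

- For $a\in\{0,1\}$, $U_a$ is the open set of points having a neighborhood that is contained in $V^a$ up to a null set.
- The *boundary* of $V$ is the closed set $\partial V=\mathbb R^n\setminus(U_0\cup U_1)$.¹
- For $\eta>0$, $S_\eta$ is the closed set of points $x$ such that $\eta\le|V\cap B(x,r)|/|B(x,r)|\le1-\eta$ for all $0<r\le\eta$.
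- The *strong boundary* of $V$ is $\bigcup_{\eta>0}S_\eta$ (compare Lahti, 2020).

### 4.1. A criterion for shattering

Let $T$ be $\mathcal T$ or $\mathcal E$. For a pattern $\sigma\in\{0,1\}^s$, let $O_\sigma$ be the set of tuples $(x_1,\dots,x_s)\in(\mathbb R^n)^s$ for which
$$\{g\in T:\ gx_i\in V^{\sigma_i}\text{ for all }i\}$$
has positive Haar measure. Changing $V$ on a null set does not change $O_\sigma$.

**Lemma 3.** *Suppose that, for some nonempty $X\subseteq(\mathbb R^n)^s$, every $O_\sigma\cap X$ is dense in $X$. Then $VCdim(C_T(V))\ge s$.*

**Proof:** For compact $E\subseteq T$, the integral $\int_E\prod_i1_{V^{\sigma_i}}(gx_i)\,dg$ is continuous in $(x_1,\dots,x_s)$, because translation is continuous in $L^1_{\rm loc}$. So each $O_\sigma$ is open. Finitely many dense open subsets of $X$ have a common point, and the coordinates of that point form a shattered set. □

The lemma lets us realize one pattern at a time. A first application is a form of Simon's theorem.

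**Claim 2 (after Simon, 2017).** *If $VCdim(C_{\mathcal T}(V))$ is finite, then $|\partial V|=0$. In particular, $V^a$ and $U_a$ differ by a null set.*

**Proof:** Suppose that $|\partial V|>0$, and fix $s$. By the Lebesgue density theorem there is $r>0$ such that any $x_1,\dots,x_s\in rB$ can be moved into $\partial V$ by a single translation $t$. Arbitrarily near $x_i+t$ there is a density point $y_i$ of $V^{\sigma_i}$, and then $(y_i-t)_i\in O_\sigma$. Thus Lemma 3 applies to $X=(rB)^s$, for every $s$. □

### 4.2. The boundary is Lipschitz on a dense open subset

**Theorem 5.** *Let $V$ be an object with $VCdim(C_{\mathcal T}(V))<\infty$, and let $\lambda>0$. There is a dense, relatively open subset of $\partial V$ near each point of which $V$ is, up to a null set and in suitable orthonormal coordinates, the region above a $\lambda$-Lipschitz graph.*

We first treat a single direction. The repeated splitting of balls follows the scheme of Simon (2017). All balls in this subsection are open.

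**Claim 3.** *For every unit vector $u$, every ball $D_0$ that meets $\partial V$ contains a ball $D$ that meets $\partial V$ and on which the distributional derivative $\partial_u1_V$ is nonnegative or nonpositive.*

**Proof:** Say that $\tau>0$ *splits* $D$ if $(D\cap\partial V)+\tau u$ meets both $U_0$ and $U_1$. In that case $D$ contains two balls centered on $\partial V$, which the shift by $\tau u$ carries into $U_0$ and $U_1$ respectively.

Suppose that every ball $D\subseteq D_0$ meeting $\partial V$ is split by all small enough $\tau$. Then finitely many such balls can always be split by a common $\tau$. After $s$ rounds we have numbers $\tau_1,\dots,\tau_s$ and balls $D_\sigma$, $\sigma\in\{0,1\}^s$, with $D_\sigma+\tau_iu\subseteq U_{\sigma_i}$ for all $i$. The tuple $(\tau_1u,\dots,\tau_su)$ lies in every $O_\sigma$, so it is shattered. This is impossible for large $s$.

Hence there are a ball $D\subseteq D_0$ meeting $\partial V$, a label $a$, and a positive sequence $\tau_k\to0$, such that $(D\cap\partial V)+\tau_ku$ misses $U_a$ for all $k$.

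Start at a point of $D\cap U_a$ and move in the direction $-u$. If we left $U_a$ while still in $D$, the first exit point $z$ would lie in $D\cap\partial V$, and $z+\tau_ku$ would lie in $U_a$ for large $k$. So $1_{U_a}$ is nonincreasing in the direction $u$ on every chord of $D$. By Claim 2, $1_V$ equals $1_{U_a}$ or $1-1_{U_a}$ almost everywhere. □

**Proof (of Theorem 5):** For a unit vector $w$, let $\Gamma_w=\{v:v\cdot w\ge\lambda|v-(v\cdot w)w|\}$. Choose a finite set $E$ of unit vectors so dense that, for every $w$, the convex cone generated by $\{u\in E:u\cdot w>0\}$ contains $\Gamma_w$.

Given a ball $D_0$ meeting $\partial V$, apply Claim 3 once for each $u\in E$. We obtain a ball $D\subseteq D_0$, meeting $\partial V$, such that the closed convex cone
$$\Lambda=\{v:\partial_v1_V\ge0\text{ on }D\}$$
contains $u$ or $-u$ for each $u\in E$. Since $1_V$ is not almost everywhere constant on $D$, we have $\Lambda\ne\mathbb R^n$. So $\Lambda$ lies in a half-space $\{v:v\cdot w\ge0\}$. It must then contain every $u\in E$ with $u\cdot w>0$, and hence all of $\Gamma_w$.

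It follows that $1_V(y)\le1_V(y')$ for almost all pairs $y,y'\in D$ with $y'-y\in\Gamma_w$. Let $z\in D\cap\partial V$. Both $V$ and its complement have positive measure near $z$, so
$$D\cap(z+\operatorname{int}\Gamma_w)\subseteq U_1,\qquad D\cap(z-\operatorname{int}\Gamma_w)\subseteq U_0 .$$
Every line parallel to $w$ that passes near $z$ therefore goes from $U_0$ to $U_1$, and so meets $\partial V$. Moreover, no two points of $D\cap\partial V$ differ by a vector in $\operatorname{int}\Gamma_w$. Thus, near $z$, the set $\partial V$ is a $\lambda$-Lipschitz graph over $w^\perp$, with $U_1$ above it and $U_0$ below it. The points with this property form a relatively open set, and this set meets every $D_0$. □

In particular, if a Jordan curve has no rectifiable subarc, the translates of its interior have infinite VC-dimension. The Koch snowflake is an example.

### 4.3. The Hausdorff dimension of the boundary

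Theorem 5 does not limit the dimension of the exceptional set. With rotations we can do so.

**Theorem 6.** *If $V$ is an object with $d(V)\le d$, where $d\ge3$ is an integer, then*
$$\dim_H\partial V\le n-\frac{n-1}{d+1}.$$

The plan is to place $s=d+1$ points on the boundary in such a way that many motions keep all of them on it. We then move their images off the boundary one at a time, each to its prescribed side.

Fix $s\ge4$ and $0<\beta<(n-1)/s$. Call a compactly supported finite Borel measure $\nu$ *regular* if $\nu(B(x,r))\le C_\nu r^{n-\beta}$ for all $x$ and $r$. Lebesgue measure on a bounded Borel set is regular. In this subsection, constants may depend on $s$, $\beta$ and the measures involved.

Let $\phi$ be a radial Schwartz function with $\hat\phi=1$ on $B$ and $\hat\phi=0$ outside $2B$. For $j\ge0$, let $P_j$ be convolution with $2^{jn}\phi(2^j\cdot)$. Put $P_{-1}=0$ and $\Delta_j=P_j-P_{j-1}$. On functions of $g=(\theta,t)$, these operators act in $t$. For regular $\nu$, summation over dyadic annuli gives
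$$\|P_j\nu\|_1\le C,\qquad\|P_j\nu\|_\infty\le C2^{j\beta},\qquad\text{and hence}\qquad\|\Delta_j\nu\|_2^2\le C2^{j\beta}.\tag{3}$$

The next estimate is essentially that of Greenleaf, Iosevich, Liu and Palsson (2015), who build on Mattila's work on spherical averages and intersections.

**Lemma 4.** *For regular $\nu$ and $\mu$ there is a nonnegative $F=F_{\nu,\mu}\in L^s(\mathcal E)$ such that, for all bounded Borel $H$,*
$$\int HF\,dg=\iiint H(\theta,y-\theta x)\,d\nu(y)\,d\mu(x)\,d\theta.\tag{4}$$
*It satisfies $\|\Delta_jF\|_q\le C2^{j(\beta-(n-1)/q)}$ for $2\le q\le\infty$.*

**Proof:** The right side of (4) defines a measure $\kappa$ on $\mathcal E$, and $\Delta_j\kappa(g)=\int\Delta_j\nu(gx)\,d\mu(x)$. By (3), $\|\Delta_j\kappa\|_\infty\le C2^{j\beta}$.

For $R\ge1$, convolve $\mu$ with a compactly supported mollifier of width $c/R$ whose Fourier transform has modulus at least $1/2$ on $|\xi|=R$. The result has squared $L^2$ norm at most $CR^\beta$. Lemma 1 then gives $\Sigma_\mu(R)\le CR^{\beta+1-n}$. As in (2),
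$$\|\Delta_j\kappa\|_2^2=\int\Sigma_\mu(|\xi|)\,|\widehat{\Delta_j\nu}(\xi)|^2d\xi\le C2^{j(2\beta+1-n)},$$
where for $j=0$ we use that $\Sigma_\mu$ is bounded. Interpolation gives the stated bound in $L^q$. Since $\beta<(n-1)/s$, the series $\sum_j\Delta_j\kappa$ converges in $L^s$, and its sum is a density for $\kappa$. □

If $\nu$ is Lebesgue measure on a bounded Borel set $A$, then (4) shows that
$$F_{\nu,\mu}(g)=\mu(g^{-1}A)\quad\text{for almost every }g.\tag{5}$$

**Claim 4.** *For regular probability measures $\mu_1,\dots,\mu_s$, we have $\int\prod_iF_{\mu_i,\mu_i}\,dg>0$.*

**Proof:** Let $f_i=\mu_i*\rho_\delta$, where $\rho_\delta$ is a nonnegative, radial, compactly supported approximate identity and $\delta\le1$. The function $g\mapsto\langle f_i,gf_i\rangle$ is the convolution, in $t$, of $F_{\mu_i,\mu_i}$ with $\rho_\delta*\rho_\delta$. So it tends to $F_{\mu_i,\mu_i}$ in $L^s$ as $\delta\to0$.

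Let $\Psi=f_1\otimes\dots\otimes f_s$, and let $\mathcal E$ act diagonally on $(\mathbb R^n)^s$. The function $\int_{\mathcal E_1}g\Psi\,dg$ has integral $|B|$, and its support lies in a bounded set independent of $\delta$. By Cauchy-Schwarz and nonnegativity,
$$c\le\Big\|\int_{\mathcal E_1}g\Psi\,dg\Big\|_2^2=\int_{\mathcal E_1}\int_{\mathcal E_1}\langle\Psi,g^{-1}g'\Psi\rangle\,dg'dg\le|B|\int_{\mathcal E}\prod_i\langle f_i,hf_i\rangle\,dh,$$
with $c$ independent of $\delta$. Hölder's inequality allows us to pass to the limit. □

The following claim is the step that lets a point leave the boundary.

**Claim 5.** *Let $H=F_1\cdots F_{s-1}$ be a product of functions given by Lemma 4, and let $\mu$ be regular. There is a continuous $\Phi\ge0$ on $\mathbb R^n$ such that*
$$\int HF_{\nu,\mu}\,dg=\int\Phi\,d\nu\qquad\text{for every regular }\nu .$$

**Proof:** Put $H_j=\prod_iP_jF_i-\prod_iP_{j-1}F_i$. Then $\sum_jH_j=H$ in $L^{s/(s-1)}$. By telescoping, $H_j$ is a sum of $s-1$ products. Each has one factor $\Delta_jF_i$, and $s-2$ factors of the form $P_jF_l$ or $P_{j-1}F_l$.

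Apply Hölder's inequality with exponent 2 for the first factor and $q=2(s-2)$ for the others. By Lemma 4,
$$\|P_jF_l\|_q\le C(j+1)2^{j\max\{0,\ \beta-(n-1)/q\}}.$$
Therefore
$$\|H_j\|_1\le C(j+1)^s2^{-j\gamma},\qquad\gamma=\min\Big\{\frac{n-1}2-\beta,\ \ n-1-(s-1)\beta\Big\}.$$
Since $4\beta\le s\beta<n-1$, we have $\gamma>\beta$.

The function $H_j$ is bounded and is continuous in $t$, so
$$\Phi_j(y)=\iint H_j(\theta,y-\theta x)\,d\mu(x)\,d\theta$$
is continuous. The Fourier transform of $H_j$ in $t$ is supported in $2^{j+s}B$. As $\phi$ is radial, we may replace $\mu$ by $P_{j+s}\mu$ in the definition of $\Phi_j$. By (3),
$$\|\Phi_j\|_\infty\le\|H_j\|_1\,\|P_{j+s}\mu\|_\infty\le C(j+1)^s2^{-j(\gamma-\beta)}.$$
So $\Phi=\sum_j\Phi_j$ converges uniformly and is continuous.

By (4), $\int H_jF_{\nu,\mu}\,dg=\int\Phi_j\,d\nu$. Since $F_{\nu,\mu}\in L^s$, we may sum over $j$ to get the required identity. Taking for $\nu$ Lebesgue measure on small balls shows that $\Phi\ge0$. □

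**Proof (of Theorem 6):** Let $s=d+1$, and suppose that $\dim_H\partial V>n-(n-1)/s$. By Frostman's lemma, for some $0<\beta<(n-1)/s$ there is a regular probability measure $\mu$ with support $K\subseteq\partial V$. We show that every $O_\sigma$ is dense in $K^s$. By Lemma 3 this gives $d(V)\ge s$, a contradiction. In studying $O_\sigma$ we may assume that $V$ is Borel.

Fix $\sigma$, and open sets $D_1,\dots,D_s$ that meet $K$. Let $\mu_i$ be the normalized restriction of $\mu$ to $D_i$. For regular measures $\nu_i$, put
$$J(\nu_1,\dots,\nu_s)=\int\prod_iF_{\nu_i,\mu_i}\,dg .$$
Start with $\nu_i=\mu_i$ for all $i$, so that $J>0$ by Claim 4. We replace the measures $\nu_k$ in turn, keeping $J$ positive.

At step $k$, Claim 5 writes $J$, as a function of $\nu_k$ alone, in the form $\int\Phi\,d\nu_k$. Since $\int\Phi\,d\mu_k>0$, the continuous function $\Phi$ is positive on some ball centered at a point of $K\subseteq\partial V$. This ball meets $V^{\sigma_k}$ in a set $A_k$ of positive measure. Replace $\nu_k$ by Lebesgue measure on $A_k$.

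After $s$ steps, (5) gives
$$\int\prod_i\mu_i(g^{-1}A_i)\,dg>0 .$$
By Fubini's theorem, $O_\sigma$ has positive $\mu_1\times\dots\times\mu_s$ measure. It therefore meets $\prod_i(K\cap D_i)$, as required. □

A half-space has $d(V)=n+1$ and a boundary of codimension 1. So the numerator $n-1$ in Theorem 6 cannot be replaced by anything larger than $n+2$.

### 4.4. The dimension of the strong boundary

Where both sides of the object are visible at all small scales, the dimension can be found exactly, and it does not depend on $d$.

**Theorem 7.** *Let $V$ be an object with $d(V)<\infty$, such that neither $V$ nor its complement is null. Then the strong boundary of $V$ has Hausdorff dimension $n-1$.*

We shall magnify the object at scales where a measure on its boundary has large entropy, in the manner of Hochman and Shmerkin (2012). Finite VC-dimension forces the limiting picture to have many periods.

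**Proof:** Since $\mathbb R^n$ is connected, $\partial V$ is nonempty. Theorem 5 provides a piece of Lipschitz graph inside the strong boundary, and this gives the lower bound.

For the upper bound, suppose that $\dim_HS_\eta>n-1$ for some $\eta$. Take $\gamma>0$ and a compactly supported probability measure $\mu$ on $S_\eta$ with $\mu(B(x,r))\le C_\mu r^{n-1+3\gamma}$.

*Step 1: short periods.* Let $\mathcal Z$ be the closure of $\{Z:d(Z)\le d(V)\}$ in $L^1_{\rm loc}$. It is translation invariant, and compact by Corollary 1. A *period* of $Z$ is a vector $v$ with $|Z\,\Delta\,(Z+v)|=0$.

There is $\rho>0$ such that, if $Z\in\mathcal Z$ has density in $[\eta,1-\eta]$ in some unit ball, then its periods of length at most $\rho$ do not span $\mathbb R^n$. Otherwise, take counterexamples with $\rho\to0$, translate their balls to $B$, and pass to a limit. Their groups of periods are $n\rho$-dense, so every vector is a period of the limit. The limit then has density 0 or 1 in $B$, which is impossible.

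*Step 2: cubes of large entropy.* Let $\mathcal D_j$ be the partition into half-open dyadic cubes of side $2^{-j}$, and let $h_j$ be the Shannon entropy of $\mu$ over $\mathcal D_j$. Then $h_j\ge(n-1+3\gamma)j-O(1)$. Fix a positive integer $m$. For infinitely many $j$,
$$h_{j+m}-h_j\ge(n-1+2\gamma)m .$$
For $Q\in\mathcal D_j$ of positive mass, let $\mu_Q$ be the normalized restriction of $\mu$ to $Q$, and let $h(Q)\le nm$ be its entropy over $\mathcal D_{j+m}$. We have $h_{j+m}-h_j=\sum_Q\mu(Q)h(Q)$. For these $j$, the cubes with
$$h(Q)\ge(n-1+\gamma)m\tag{6}$$
therefore have total mass at least $\gamma/n$.

*Step 3: nearby points see the same picture.* Put $f_t(x)=1_{U_1}(x+t)$. By Claim 2 and Fubini's theorem, for all $t$ in a set $\Omega$ of full measure, $f_t$ agrees $\mu$-almost everywhere with the indicator of $V-t$. By Theorem 1, applied to the completion of $\mu$, the family $\{f_t:t\in\Omega\}$ is totally bounded in $L^1(\mu)$.

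The conditional expectations $E_j$ with respect to $\mathcal D_j$ are contractions of $L^1(\mu)$ that converge strongly to the identity. They therefore converge uniformly on this family, and
$$\sup_{t\in\Omega}\sum_{Q\in\mathcal D_j}\mu(Q)\iint|f_t(x)-f_t(y)|\,d\mu_Q(x)\,d\mu_Q(y)\le2\sup_{t\in\Omega}\|f_t-E_jf_t\|_{L^1(\mu)}\longrightarrow0 .$$
For $Q\in\mathcal D_j$ define
$$e(Q)=\iiint|f_{2^{-j}t}(x)-f_{2^{-j}t}(y)|\,e^{-|t|}\,dt\,d\mu_Q(x)\,d\mu_Q(y).$$
Then $\sum_Q\mu(Q)e(Q)\to0$. Along the scales of Step 2 we may thus choose cubes $Q_j\in\mathcal D_j$ that satisfy (6) and have $e(Q_j)\to0$.

*Step 4: the limit.* The homothety from $Q_j$ onto $[0,1)^n$ takes $V$ to a set $Z_j$, and $\mu_{Q_j}$ to a measure $\nu_j$. Along a subsequence, $Z_j\to Z\in\mathcal Z$ and $\nu_j\to\nu$ weakly. Put
$$\psi_Z(x,y)=\int|1_Z(x+t)-1_Z(y+t)|\,e^{-|t|}\,dt .$$
This function is continuous, and $\psi_{Z_j}\to\psi_Z$ uniformly on bounded sets. Since $\iint\psi_{Z_j}\,d\nu_j\,d\nu_j=e(Q_j)\to0$, the function $\psi_Z$ vanishes on $\operatorname{supp}\nu\times\operatorname{supp}\nu$. So the difference of any two points of $\operatorname{supp}\nu$ is a period of $Z$.

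Each $x\in\operatorname{supp}\nu$ is a limit of rescaled points of $S_\eta$, so $Z$ has density in $[\eta,1-\eta]$ in $B(x,1)$. By Step 1, every part of $\operatorname{supp}\nu$ of diameter at most $\rho$ lies in a hyperplane. The open $2^{-m}$-neighborhood of $\operatorname{supp}\nu$ thus meets at most $C_\rho2^{(n-1)m}$ cubes of $\mathcal D_m$, and its $\nu_j$-mass tends to 1. Hence
$$h(Q_j)\le(n-1)m+\log C_\rho+o(1).$$
As $\rho$ does not depend on $m$, this contradicts (6) when $m$ is large. □

### 4.5. The role of rotations

Theorems 4 and 6 both fail if only the translates of the object are considered.

**Claim 6.** *There are objects $W_k\subseteq B$ with $VCdim(C_{\mathcal T}(W_k))\le C$ and $\deg_\epsilon(W_k)\to\infty$, for a fixed $\epsilon>0$.*

**Proof:** Let $W_k=\{x\in B:kx_1\bmod1\in[0,1/2)\}$. A translate of $W_k$ is the intersection of a ball with the preimage of an arc under $x\mapsto kx_1\bmod1$. The number of traces on $q$ points is therefore bounded by a polynomial in $q$ that does not depend on $k$. On the other hand, a polynomial set of degree $m$ meets each line parallel to the $x_1$-axis in $O(m)$ intervals. Inside $B$, its distance from $W_k$ is thus at least $|B|/2-Cm/k$. □

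The next construction thickens a discrete example of Simon (2017).

**Claim 7.** *There is an object $V$ with $VCdim(C_{\mathcal T}(V))\le27$ and $\dim_H\partial V=n$.*

**Proof:** It suffices to construct $V$ in $\mathbb R$ and take its product with $\mathbb R^{n-1}$. Let $K$ consist of the sums $\sum_{j\ge1}b_j2^{-j}$, $b_j\in\{0,1\}$, in which $b_j=0$ whenever $m^3<j\le m^3+m$ for some $m$. The forbidden positions have density zero, so $\dim_HK=1$. For every $m$, the compact set $K'=K+K-K\supseteq K$ lies within $3\cdot2^{-m^3-m}$ of $2^{-m^3}\mathbb Z$. It is therefore nowhere dense.

Let $(q_a)_{a\ge1}$ visit each point of a countable dense subset of $K$ infinitely often, and put $\eta_0=1$. Choose inductively a nondegenerate closed interval $I_a\subseteq(q_a-\eta_{a-1},q_a+\eta_{a-1})\setminus K'$, and then $0<\eta_a<\eta_{a-1}/2$ with $3\eta_a<\operatorname{dist}(I_a,K')$. Let $V=\bigcup_aI_a$. Each interval is at a positive distance from the union of the others, and the intervals accumulate at every point of $K$. So $K\subseteq\partial V$.

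The set $V$ has the following property. If $u_1+u_2=u_3+u_4$ with all $u_i\in V$, then the least of the four interval indices occurs at least twice. Indeed, if the least index $a$ occurred only once, a point of $I_a$ would lie within $3\eta_a$ of $K'$.

Suppose that $2N$ points are shattered, and let $x_1,\dots,x_N$ be every second one of them. For $A\subseteq\{1,\dots,N\}$, choose a translation $t_A$ that moves into $V$ the points $x_i$, $i\in A$, and no others of the $2N$. These points land in distinct intervals. Let $t$ be the translation chosen for the full set, and write $x_i+t\in I_{a_i}$. For a fixed $A$ and $i\in A$, write $x_i+t_A\in I_{a_i'}$, and call $i$ *exceptional* if $a_i\ne a'_i$.

If $i$ and $j$ are exceptional, apply the above property to
$$(x_i+t)+(x_j+t_A)=(x_j+t)+(x_i+t_A).$$
It gives $\min(a_i,a'_i)=\min(a_j,a'_j)$. The $a_i$ are distinct, and so are the $a'_i$, so at most two indices are exceptional.

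Thus $A$ consists of the set $\{i:x_i+t_A\in I_{a_i}\}$, for which there are at most $4N+1$ possibilities, and at most two further indices. Hence $2^N\le(4N+1)(N+1)^2$, which fails for $N=14$. □

## 5. The implications for identification

Ben-David and Lindenbaum found libraries for which identification needs exponentially more examples than localization. We can now show that, for rigid motions and the uniform distribution, no library exhibits an essentially larger gap.

**Theorem 8.** *There are $d_0$ and $\epsilon_0>0$, depending only on $n\ge2$, such that the following hold for $0<\epsilon\le\epsilon_0$.*

1. *Let $\mathcal L$ be any library of objects in $B$, with $l_{I(W)}(\epsilon)\le s$ for each $W\in\mathcal L$. Then*
$$l_{I(\mathcal L)}(650\epsilon)\le C\Big(\frac{2^s}{\epsilon}\Big)^{n/(n-1)}\frac{\log(1/\epsilon)}{\epsilon}.$$
2. *Let $\mathcal L_d$ be the library of all objects $W\subseteq B$ with $d(W)\le d$, where $d\ge d_0$. Then*
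$$\epsilon^{-cd}\le l_{I(\mathcal L_d)}(\epsilon)\le\epsilon^{-Cd}.$$

**Proof:** For $g\in\mathcal E_1$ we have $2B\subseteq g(3B)$. So if $\deg_\delta(W)\le m$, every member of $I(W)$ is within distance $\delta$ of a member of $\mathcal P_m$.

In part 1, Theorem 2 gives $\mathcal N(2\epsilon,I(W))\le2^{s+1}$. By Theorem 3, all $W\in\mathcal L$ satisfy $\deg_{128\epsilon}(W)\le m$, for some $m\le C(2^s/\epsilon)^{1/(n-1)}$. By (1),
$$\log\mathcal N(130\epsilon,I(\mathcal L))\le Cm^n\log(1/\epsilon),$$
and Theorem 2 gives the result.

The upper bound in part 2 follows in the same way from Theorem 4. The lower bound follows from Lemma 2 and Theorem 2. □

By Theorems 1 and 2, each member of $\mathcal L_d$ can be localized from $O((d/\epsilon)\log(1/\epsilon))$ examples. At a fixed small accuracy, localization in this library thus takes $O(d)$ examples, while identification takes $2^{\Theta(d)}$. No such relation holds for translations. Each of the objects $W_k$ of Claim 6 is then easy to localize, but together they form a class that is not totally bounded, and so cannot be learned.

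The conditions that we have found are necessary for finite VC-dimension, and we do not claim that they are sufficient. We also do not know whether Theorem 6 has the right order for fixed $n$ and large $d$. In particular, we know of no object with $d(V)<\infty$ whose boundary has dimension greater than $n-1$. By Theorem 7, any excess would have to come from points at which the object or its complement has lower density zero.

## Notes

1. This is the essential boundary, that is, the support of the distributional gradient of $1_V$. It equals the topological boundary when $V$ is the interior of its closure. Disregarding null sets is unavoidable: a generic countable dense set has $d(V)<\infty$, although its topological boundary is all of $\mathbb R^n$.
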